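\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathsf{E}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\rmS}{\mathrm{S}}
\newcommand{\hatT}{\hat{T}}
\newcommand{\GJS}{\mathrm{GJS}}
\newcommand{\pe}{p_{\mathrm{e}}}
\newcommand{\Es}{E_{\mathrm{s}}}
\newcommand{\tTheta}{\tilde{\Theta}}
\newcommand{\tPhi}{\tilde{\Phi}}

\begin{document}
\title{A Short Proof of the Optimal Mismatch Exponent for Sequential
Tests of Statistical Sequence Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhou, Wang, Wei and Wang (arXiv
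2025) that determines the optimal mismatch exponent of sequential tests
for statistical sequence matching when the number of matches is known.
For each candidate matching, we replace the two distributions of every
pair by their normalized geometric mean. On the event that the test finds
this matching plausible, the resulting likelihood ratio is constant up to
a subexponential factor, and the constant is the claimed exponential. The
upper bound on this ratio gives achievability and the lower bound gives
the converse. The proof solves no optimization problem over distributions
and uses neither data processing nor optional stopping. Its tools are
Markov's inequality, Pinsker's inequality and the polynomial bound on the
number of types. We also show by examples that the conditions under which
the theorem is stated here cannot be dropped.
\end{abstract}

\section{Introduction}
In statistical classification, as formulated by Gutman~\cite{gutman},
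a testing sequence must be attributed to one of several sources that are
known only through training sequences. Haghifam, Tan and
Khisti~\cite{haghifam} showed that it helps to observe the testing
sequence sequentially. Hsu, Li and Wang~\cite{hsu} let all sequences
arrive sequentially and required the expected stopping time to be bounded
under all generating distributions. They found that the optimal exponents
of binary classification are then R\'enyi divergences. Li and
Wang~\cite{liwang} later placed these models in a general framework of
sequential composite testing, which they analyzed by the method of types.

Statistical sequence matching, introduced by
Unnikrishnan~\cite{unnikrishnan} and studied further in~\cite{zhou2024},
asks which sequences of two databases come from a common source. For a
known number of matches, Zhou, Wang, Wei and Wang~\cite[Theorem~1]{zwww}
constructed a sequential test and showed that its mismatch exponent, a
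minimum of sums of R\'enyi divergences, is optimal. Their achievability
proof sums over type classes, passes to the limit in a constrained
minimization over types, and evaluates the limit by a variational formula.
Their converse, adapted from~\cite{hsu}, is a separate argument. It
combines data processing at the stopping time, optional stopping, an
estimate of the binary KL divergence and a second minimization. We know of
no other proof of the whole theorem. The recent work of
Zhou~\cite{zhou2026} lowers the computational cost of the tests and again
treats discrete sequences by the method of types.

The same R\'enyi divergence governs related fixed-length problems, namely
two-sensor detection~\cite{shayevitz} and two-sample
testing~\cite{zhu,grootveld,harsha}. The closest earlier simplification
is the analysis of the two-sample problem by Grootveld, Chen and
Gandikota~\cite{grootveld}. They combine type-class bounds with Pinsker's
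inequality and a continuity estimate for the KL divergence, and obtain the
normalized geometric mean as the solution of a minimization. Their strong
converse evaluates a test under this distribution. In this paper, we start
from the geometric mean and compute a likelihood ratio, so that no
minimization arises.

\subsection{Main Contributions}
We prove both directions of \cite[Theorem~1]{zwww}, for the test
of~\cite{zwww} with its original threshold and for all values of the
parameters. Two lemmas suffice, and each is used in both directions.
Lemma~\ref{lem:typical} says that the true matching has a small score with
high probability. Lemma~\ref{lem:flat} says that whenever a matching has a
small score, a certain likelihood ratio is known up to a subexponential
factor. Our achievability result allows arbitrary supports, and our
converse asks only that the error probabilities of the competing tests
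vanish. The other results of~\cite{zwww}, on fixed-length tests and on an
unknown number of matches, are not treated.

The ingredients have the following origins. Lemma~\ref{lem:typical} is the
stopping time estimate of~\cite{zwww}, which we reprove through an
exponential moment; the sum that appears is
Shtarkov's~\cite{shtarkov}. Changing measure to a geometric mean is the
classical tilting method of Chernoff~\cite{chernoff} and of Shannon,
Gallager and Berlekamp~\cite{sgb}, and the identity \eqref{key} below is a
pointwise form of the variational formula in~\cite[Theorem~30]{vanerven}.
Truncating a stopping time by Markov's inequality is a standard step in
converse proofs; see, e.g.,~\cite{salehkalaibar}. Our contribution is to
observe that the single two-sided estimate of Lemma~\ref{lem:flat} can
replace both the large deviations analysis and the sequential converse
argument.

\subsection{Organization for the Rest of the Paper}
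Section~\ref{sec:pf} describes the model. Section~\ref{sec:results} states
the test and the theorem, and Section~\ref{sec:proof} contains the complete
proof. Section~\ref{sec:conclusion} concludes. The appendix gives examples
concerning the conditions of the theorem and is not needed for the proof.

\section{Problem Formulation}
\label{sec:pf}

\subsection*{Notation}
We write $[m]:=\{1,\ldots,m\}$ and use natural logarithms. The alphabet
$\calX$ is finite with $|\calX|\geq 2$. For a distribution $P$ and a
function $u$ on $\calX$, let $\langle P,u\rangle:=\sum_x P(x)u(x)$. The
empirical distribution, or type, of a sequence $x^m$ is $\hatT_{x^m}$. The
set $\calP_m(\calX)$ of types of length $m$ has at most $(m+1)^{|\calX|}$
elements, since each letter count lies between $0$ and $m$.

\subsection{System Model}
Let $M_1\geq M_2\geq K\geq 1$ be integers and let $\alpha,\beta>0$. There
are independent i.i.d.\ sequences $X_1,\ldots,X_{M_1}$ and
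$Y_1,\ldots,Y_{M_2}$ over $\calX$, where $X_i$ has marginal $P_i$ and
$Y_j$ has marginal $Q_j$. The tuple
$\Theta:=(P_1,\ldots,P_{M_1},Q_1,\ldots,Q_{M_2})$ is unknown, and
$\bbP_\Theta$ and $\bbE_\Theta$ denote probability and expectation under
it. We say that $\Theta$ has full support if all of its entries do. By
time $n$, one has seen the first $\xi_n:=\lceil\alpha n\rceil$ symbols of
each $X_i$ and the first $\chi_n:=\lceil\beta n\rceil$ symbols of each
$Y_j$. These symbols generate the $\sigma$-algebra $\calF_n$, and their
number is
\begin{align}
L_n:=M_1\xi_n+M_2\chi_n=\rho n+O(1),\qquad \rho:=\alpha M_1+\beta M_2.
\end{align}

A matching is a set of $K$ pairs $(i,j)\in[M_1]\times[M_2]$ in which no
$i$ and no $j$ is repeated. List the matchings as
$\calM_1,\ldots,\calM_{T_K}$, and assume $T_K\geq 2$, since otherwise no
error is possible. Hypothesis $\rmH_l$ states that $\Theta$ lies in the
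set $\calP_l^K$ of tuples such that $P_i=Q_j$ exactly when
$(i,j)\in\calM_l$, and such that the distributions within each database
are distinct. Our proof is unchanged if the last requirement is omitted.

\subsection{Performance Metric}
A test $\Phi=(\tau,\phi)$ consists of a stopping time $\tau$ for
$\{\calF_n\}$ and an $\calF_\tau$-measurable decision
$\phi\in\{\rmH_1,\ldots,\rmH_{T_K}\}$. Its mismatch probability at
$\Theta\in\calP_l^K$ is
\begin{align}
\pe(\Phi|\Theta):=\bbP_\Theta\{\phi\neq\rmH_l\}.
\end{align}
Following~\cite{hsu,zwww}, the test meets the \emph{expected stopping time
universality constraint} with budget $N$ if $\bbE_\Theta[\tau]\leq N$ for
all $l$ and all $\Theta\in\calP_l^K$. We call a sequence of tests
$\{\Phi_N\}$ \emph{consistent} if $\pe(\Phi_N|\Theta)\to 0$ as
$N\to\infty$ for all $l$ and all $\Theta\in\calP_l^K$ of full support.

\section{Main Results}
\label{sec:results}

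\subsection{Preliminaries}
Let $D(\cdot\|\cdot)$ be the KL divergence. We use its nonnegativity and
Pinsker's inequality $\|P-Q\|_1\leq\sqrt{2D(P\|Q)}$
\cite[Lemma~11.6.1]{cover}. The generalized Jensen--Shannon divergence is
\begin{align}
\GJS(\Omega,\Psi):=\alpha D(\Omega\|R)+\beta D(\Psi\|R),\qquad
R:=\frac{\alpha\Omega+\beta\Psi}{\alpha+\beta}.\label{def:gjs}
\end{align}
With the R\'enyi divergence
$D_s(Q\|P):=\frac{1}{s-1}\log\sum_x Q(x)^sP(x)^{1-s}$, put
\begin{align}
d(P,Q):=\alpha D_{\frac{\beta}{\alpha+\beta}}(Q\|P)
=-(\alpha+\beta)\log\sum_{x}P(x)^{\frac{\alpha}{\alpha+\beta}}
Q(x)^{\frac{\beta}{\alpha+\beta}}.\label{def:d}
\end{align}
This function is continuous with values in $[0,\infty]$ and, by the
weighted AM--GM inequality, vanishes only when $P=Q$. For any tuple
$\Theta$, let $E_t(\Theta):=\sum_{(i,j)\in\calM_t}d(P_i,Q_j)$. If
$\Theta\in\calP_l^K$, the pairs of $\calM_l$ contribute zero, so the
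exponent of~\cite{zwww} is
\begin{align}
\Es(l,\Theta):=\min_{t\neq l}\sum_{(i,j)\in\calM_t\setminus\calM_l}
\alpha D_{\frac{\beta}{\alpha+\beta}}(Q_j\|P_i)
=\min_{t\neq l}E_t(\Theta)>0.\label{def:es}
\end{align}

\subsection{Sequential Test and Asymptotic Intuition}
The test of~\cite{zwww} uses the scores and the threshold
\begin{align}
\rmS_t(n)&:=\sum_{(i,j)\in\calM_t}
\GJS\big(\hatT_{X_i^{\xi_n}},\hatT_{Y_j^{\chi_n}}\big),\\
f(n)&:=\frac{(K+1)|\calX|\log(\alpha n+2)+K|\calX|\log(\beta n+2)}{n}.
\label{def:f}
\end{align}
Let $\calG_{t,n}:=\{\rmS_t(n)\leq f(n)\}$. For $N\geq 2$, the test
$\Phi_N$ stops at
\begin{align}
\tau:=\inf\{n\geq N-1:~\calG_{t,n}\text{ occurs for some }t\}
\end{align}
and outputs $\rmH_t$ for an index $t$ that minimizes $\rmS_t(\tau)$, with
ties broken arbitrarily.

The exponent comes from one identity. For $P$ and $Q$ of full support, let
$V_{P,Q}$ be the distribution proportional to
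$P^{\frac{\alpha}{\alpha+\beta}}Q^{\frac{\beta}{\alpha+\beta}}$. Its
normalizing constant is the sum in \eqref{def:d}, so taking logarithms
gives
\begin{align}
\alpha\log\frac{P(x)}{V_{P,Q}(x)}+\beta\log\frac{Q(x)}{V_{P,Q}(x)}
=-d(P,Q)\qquad\text{for every }x\in\calX.\label{key}
\end{align}
Suppose that two sequences of lengths $\alpha n$ and $\beta n$ have the
same type. By \eqref{key}, their probability under $(P,Q)$ is exactly
$e^{-nd(P,Q)}$ times their probability under $(V_{P,Q},V_{P,Q})$,
\emph{whatever the common type is}. There is therefore no dominant type to
search for. On $\calG_{t,n}$, the types within each pair of $\calM_t$ are
nearly equal, and Lemma~\ref{lem:flat} shows that this is enough.

\subsection{Result and Discussions}
\begin{theorem}[{Zhou, Wang, Wei and Wang \cite[Theorem~1]{zwww}}]
\label{thm:main}
The following claims hold.
\begin{enumerate}
\item The test $\Phi_N$ meets the expected stopping time universality
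constraint with budget $N$ whenever $\alpha^2(N-2)+2\alpha\geq 1$. For
every $l$ and every $\Theta\in\calP_l^K$,
\begin{align}
\liminf_{N\to\infty}\frac{-\log\pe(\Phi_N|\Theta)}{N}\geq\Es(l,\Theta).
\label{ach}
\end{align}
\item Let $\{\tPhi_N\}$ be any consistent sequence of tests such that
$\tPhi_N$ meets the constraint with budget $N$ for all large $N$. For
every $l$ and every $\Theta\in\calP_l^K$ of full support,
\begin{align}
\limsup_{N\to\infty}\frac{-\log\pe(\tPhi_N|\Theta)}{N}\leq\Es(l,\Theta).
\label{con}
\end{align}
\end{enumerate}
\end{theorem}
The proof is given in Section~\ref{sec:proof}. Three conditions appear
above that are not displayed in the statement of~\cite[Theorem~1]{zwww}.
The appendix shows that the theorem is false if any of them is deleted.
\begin{itemize}
\item \emph{Consistency.} The converse proof in~\cite{zwww} assumes that
the competing test has positive mismatch exponents. Consistency is a
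weaker assumption.
\item \emph{Full support.} The divergences in~\cite{zwww} are introduced
for distributions of full support. We use this convention only in the
converse.
\item \emph{The size of $N$.} Our condition holds for all $N\geq 2$ if
$\alpha\geq 1/2$, and for all $N\geq 2+\alpha^{-2}$ in general, so it does
not affect the exponents. The proof in~\cite{zwww} claims
$\bbE_\Theta[\tau]\leq N$ for all $N\geq 2$, which can fail when $\alpha$
and $\beta$ are small.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{Two Lemmas}
\begin{lemma}
\label{lem:typical}
If $\Theta\in\calP_t^K$, then
$\bbP_\Theta(\calG_{t,n}^{\mathrm{c}})\leq(\alpha n+2)^{-2}$ for all
$n\geq 1$.
\end{lemma}
\begin{proof}
For $\Omega$ and $\Psi$ supported within the support of $P$, and $R$ as in
\eqref{def:gjs}, expanding the logarithms gives
$\alpha D(\Omega\|P)+\beta D(\Psi\|P)
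=\GJS(\Omega,\Psi)+(\alpha+\beta)D(R\|P)\geq\GJS(\Omega,\Psi)$.
Since $P_i=Q_j$ for $(i,j)\in\calM_t$, we have almost surely
\begin{align}
n\rmS_t(n)\leq\sum_{(i,j)\in\calM_t}
\Big(\xi_nD\big(\hatT_{X_i^{\xi_n}}\|P_i\big)
+\chi_nD\big(\hatT_{Y_j^{\chi_n}}\|Q_j\big)\Big).\label{score}
\end{align}
If $W^m$ is i.i.d.\ with marginal $P$, then
$e^{mD(\hatT_{W^m}\|P)}=\prod_{k}\hatT_{W^m}(W_k)/P(W_k)$, and hence
\begin{align}
\bbE\Big[e^{mD(\hatT_{W^m}\|P)}\Big]
\leq\sum_{w^m}\prod_{k=1}^m\hatT_{w^m}(w_k)
\leq\sum_{\Omega\in\calP_m(\calX)}\sum_{w^m}\prod_{k=1}^m\Omega(w_k)
\leq(m+1)^{|\calX|}.
\end{align}
The $2K$ terms in \eqref{score} are independent, so Markov's inequality
and \eqref{def:f} yield
\begin{align}
\bbP_\Theta(\calG_{t,n}^{\mathrm{c}})
\leq e^{-nf(n)}(\alpha n+2)^{K|\calX|}(\beta n+2)^{K|\calX|}
=(\alpha n+2)^{-|\calX|}.
\end{align}
The lemma follows because $|\calX|\geq 2$.
\end{proof}

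For a tuple $\Theta$ of full support, let $\Theta^t$ be the tuple obtained
by replacing both $P_i$ and $Q_j$ by $V_{P_i,Q_j}$ for each
$(i,j)\in\calM_t$, and keeping the other entries.

\begin{lemma}
\label{lem:flat}
For every tuple $\Theta$ of full support and every $t$, there is a
sequence $r_n=o(n)$ such that every event $\calA\in\calF_n$ with
$\calA\subseteq\calG_{t,n}$ satisfies
\begin{align}
e^{-nE_t(\Theta)-r_n}\,\bbP_{\Theta^t}(\calA)
\leq\bbP_\Theta(\calA)
\leq e^{-nE_t(\Theta)+r_n}\,\bbP_{\Theta^t}(\calA).\label{flat}
\end{align}
\end{lemma}
\begin{proof}
Fix an outcome in $\calG_{t,n}$ of the symbols seen by time $n$. The
logarithm of the ratio of its probabilities under $\Theta$ and $\Theta^t$
is a sum of one term for each $(i,j)\in\calM_t$. For such a pair, let
$\Omega$ and $\Psi$ be the types of its two sequences, and let
$u:=\log(P_i/V_{P_i,Q_j})$ and $v:=\log(Q_j/V_{P_i,Q_j})$. These functions
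are bounded, and the term of the pair is
\begin{align}
\xi_n\langle\Omega,u\rangle+\chi_n\langle\Psi,v\rangle
&=n\langle\Omega,\alpha u\rangle+n\langle\Psi,\beta v\rangle+O(1)\\
&=-nd(P_i,Q_j)+n\beta\langle\Psi-\Omega,v\rangle+O(1),\label{usekey}
\end{align}
where \eqref{usekey} holds since $\alpha u=-d(P_i,Q_j)-\beta v$ by
\eqref{key}. On $\calG_{t,n}$, both $\alpha D(\Omega\|R)$ and
$\beta D(\Psi\|R)$ are at most $f(n)$, so Pinsker's inequality gives
\begin{align}
\|\Psi-\Omega\|_1\leq\|\Omega-R\|_1+\|\Psi-R\|_1
\leq\sqrt{2f(n)/\alpha}+\sqrt{2f(n)/\beta}.
\end{align}
Thus the log-likelihood ratio is within $r_n:=C\big(1+n\sqrt{f(n)}\big)$
of $-nE_t(\Theta)$, where $C$ depends on neither $n$ nor the outcome.
Since $f(n)\to 0$, we have $r_n=o(n)$. Summing over the outcomes in
$\calA$ proves \eqref{flat}.
\end{proof}

Finally, write $\Theta'\leq e^{\delta}\Theta''$ if this inequality holds
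for each entry and each letter. Multiplying over the $L_n$ observed
symbols shows that
\begin{align}
\Theta'\leq e^{\delta}\Theta''\quad\Longrightarrow\quad
\bbP_{\Theta'}(\calA)\leq e^{\delta L_n}\,\bbP_{\Theta''}(\calA)
\quad\text{for all }\calA\in\calF_n.\label{dom}
\end{align}

\subsection{Achievability}
Fix $l$ and $\Theta\in\calP_l^K$.

\subsubsection{Expected Stopping Time}
For $n\geq N-1$, the event $\{\tau>n\}$ is contained in
$\calG_{l,n}^{\mathrm{c}}$. Lemma~\ref{lem:typical} and comparison with an
integral from $N-2$ to $\infty$ give
\begin{align}
\bbE_\Theta[\tau]\leq N-1+\sum_{n\geq N-1}\frac{1}{(\alpha n+2)^2}
\leq N-1+\frac{1}{\alpha^2(N-2)+2\alpha}.
\end{align}
Hence $\tau$ is almost surely finite, and $\bbE_\Theta[\tau]\leq N$ under
the stated condition.

\subsubsection{Mismatch Probability}
Fix $0<E<\Es(l,\Theta)$. We claim that for each $t\neq l$ and all large
$n$,
\begin{align}
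\bbP_\Theta(\calG_{t,n})\leq e^{-nE}.\label{claim}
\end{align}
If $\Theta$ has full support, this follows from the upper bound in
\eqref{flat}, because probabilities are at most one and $E_t(\Theta)>E$.
Otherwise, form $\Theta_\delta$ by replacing each entry $P$ of $\Theta$ by
$e^{-\delta}P+(1-e^{-\delta})U$, where $U$ is uniform on $\calX$. Then
$\Theta\leq e^\delta\Theta_\delta$, so \eqref{dom} and \eqref{flat} give
$\bbP_\Theta(\calG_{t,n})\leq
e^{-n(E_t(\Theta_\delta)-\delta\rho)+o(n)}$. By continuity of $d$, we can
fix $\delta>0$ with $E_t(\Theta_\delta)-\delta\rho>E$, and \eqref{claim}
follows.

If the test stops at time $n$ and outputs $\rmH_t$, then $\rmS_t(n)$ is
the smallest score, so $\calG_{t,n}$ occurs. Therefore, for all large $N$,
\begin{align}
\pe(\Phi_N|\Theta)\leq\sum_{t\neq l}\sum_{n\geq N-1}
\bbP_\Theta(\calG_{t,n})\leq\frac{T_K\,e^{-(N-1)E}}{1-e^{-E}}.
\end{align}
Letting $N\to\infty$ and then $E\uparrow\Es(l,\Theta)$ proves \eqref{ach}.

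\subsection{Converse}
Fix $\Theta\in\calP_l^K$ of full support, $t\neq l$ and $\delta>0$. The
tuple $\Theta^t$ is specified by $M_1+M_2-K$ distributions of full
support, one for each pair in $\calM_t$ and one for each remaining
sequence. Since $|\calX|\geq 2$, an arbitrarily small perturbation makes
these distributions pairwise distinct. We thus obtain a tuple
$\tTheta\in\calP_t^K$ of full support with $\tTheta\leq e^\delta\Theta^t$.

Write $\tPhi_N=(\tilde\tau_N,\tilde\phi_N)$, set
$n:=\lceil(1+\delta)N\rceil$, and define
\begin{align}
\calA_N:=\{\tilde\tau_N\leq n,~\tilde\phi_N=\rmH_t\}\cap\calG_{t,n}
\in\calF_n.
\end{align}
For large $N$, Markov's inequality, consistency and
Lemma~\ref{lem:typical} show that
\begin{align}
\bbP_{\tTheta}(\calA_N)
\geq 1-\frac{N}{n}-\pe(\tPhi_N|\tTheta)-\frac{1}{(\alpha n+2)^2}
\geq\frac{\delta}{1+\delta}-o(1).\label{positive}
\end{align}
Under $\Theta$, the event $\calA_N$ is a mismatch. Hence
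\begin{align}
\pe(\tPhi_N|\Theta)\geq\bbP_\Theta(\calA_N)
&\geq e^{-nE_t(\Theta)-r_n}\,\bbP_{\Theta^t}(\calA_N)\label{con1}\\
&\geq e^{-nE_t(\Theta)-r_n-\delta L_n}\,\bbP_{\tTheta}(\calA_N),
\label{con2}
\end{align}
where \eqref{con1} is the lower bound in \eqref{flat} and \eqref{con2}
follows from \eqref{dom}. By \eqref{positive}, the last probability is
bounded away from zero for large $N$, so
\begin{align}
\limsup_{N\to\infty}\frac{-\log\pe(\tPhi_N|\Theta)}{N}
\leq(1+\delta)\big(E_t(\Theta)+\delta\rho\big).
\end{align}
Letting $\delta\downarrow 0$ and minimizing over $t\neq l$ proves
\eqref{con}. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
\label{sec:conclusion}
We derived both directions of the theorem of Zhou, Wang, Wei and Wang from
one likelihood ratio estimate, in which the R\'enyi divergence enters as
the normalizing constant of a geometric mean. The argument depends on a
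vanishing threshold, which forces the types of paired sequences to agree
asymptotically. For an unknown number of matches, the test of~\cite{zwww}
uses constant thresholds, and Lemma~\ref{lem:flat} does not apply as it
stands. It would be interesting to know whether a similar change of
measure gives a converse in that setting.

\appendix[Necessity of the Conditions in Theorem~\ref{thm:main}]
In all three examples, $\calX=\{0,1\}$, $M_1=2$, $M_2=K=1$ and
$\calM_t=\{(t,1)\}$ for $t\in\{1,2\}$.

\emph{Consistency.} The test that stops at time one and always outputs
$\rmH_1$ meets the stopping time constraint and never errs under $\rmH_1$.
It therefore violates \eqref{con}.

\emph{Full support.} Keep the stopping time of $\Phi_N$, but change its
output to $\rmH_1$ whenever all observed symbols of $X_1$ and $Y_1$ are
zero. This cannot increase the mismatch probability under $\rmH_1$. Under
$\rmH_2$, it adds at most $P_1(0)^{\alpha(N-1)}Q_1(0)^{\beta(N-1)}$, which
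decays exponentially since $P_1\neq Q_1$. The modified test thus has a
positive exponent at every tuple in $\calP_1^K\cup\calP_2^K$. Now let
$P_1=Q_1$ be the point mass at $0$ and let $P_2$ be uniform. The modified
test never errs at this tuple, although $\Es(1,\Theta)=\alpha\log 2$ is
finite.

\emph{The size of $N$.} Fix $\Theta\in\calP_1^K$ of full support. For a
positive integer $m$, take $\alpha=\beta=1/m$ and $N=20m+2$. Then
$\xi_n=\chi_n=21$ for $N-1\leq n\leq 21m$. With a probability $c>0$ that
does not depend on $m$, both $X_1$ and $X_2$ begin with $21$ zeros and
$Y_1$ begins with $21$ ones. On this event, for both $t$ and all $n$ in
the above range,
\begin{align}
n\rmS_t(n)=\frac{2n}{m}\log 2>40\log 2>6\log 23\geq nf(n),
\end{align}
so $\tau\geq N-1+m$. Hence $\bbE_\Theta[\tau]\geq N-1+cm$, which exceeds
$N$ once $m>1/c$.

\begin{thebibliography}{99}
\bibitem{gutman} M.~Gutman, ``Asymptotically optimal classification for
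multiple tests with empirically observed statistics,'' \emph{IEEE Trans.
Inf. Theory}, vol.~35, no.~2, pp.~401--408, 1989.

\bibitem{haghifam} M.~Haghifam, V.~Y.~F. Tan, and A.~Khisti, ``Sequential
classification with empirically observed statistics,'' \emph{IEEE Trans.
Inf. Theory}, 2021, arXiv:1912.01170.

\bibitem{hsu} C.-Y. Hsu, C.-F. Li, and I-H. Wang, ``On universal
sequential classification from sequentially observed empirical
statistics,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2022.

\bibitem{liwang} C.-F. Li and I-H. Wang, ``A unified study on
sequentiality in universal classification with empirically observed
statistics,'' arXiv:2401.16213, 2024.

\bibitem{unnikrishnan} J.~Unnikrishnan, ``Asymptotically optimal matching
of multiple sequences to source distributions and training sequences,''
\emph{IEEE Trans. Inf. Theory}, vol.~61, no.~1, pp.~452--468, 2015.

\bibitem{zhou2024} L.~Zhou, Q.~Wang, J.~Wang, L.~Bai, and A.~O. Hero,
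``Large and small deviations for statistical sequence matching,''
\emph{IEEE Trans. Inf. Theory}, 2024, arXiv:2407.02816.

\bibitem{zwww} L.~Zhou, Q.~Wang, Y.~Wei, and J.~Wang, ``Large deviations
for sequential tests of statistical sequence matching,''
arXiv:2506.03976, 2025.

\bibitem{zhou2026} L.~Zhou, ``Exponentially consistent low complexity
tests for statistical sequence matching,'' arXiv:2608.10455, 2026.

\bibitem{shayevitz} O.~Shayevitz, ``A note on a characterization of
R\'enyi measures and its relation to composite hypothesis testing,''
arXiv:1012.4401, 2010.

\bibitem{zhu} S.~Zhu, B.~Chen, Z.~Chen, and P.~Yang, ``Asymptotically
optimal one- and two-sample testing with kernels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~67, no.~4, pp.~2074--2092, 2021.

\bibitem{grootveld} A.~Grootveld, B.~Chen, and V.~Gandikota,
``Asymptotically optimal tests for one- and two-sample problems,''
arXiv:2601.11727, 2026.

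\bibitem{harsha} K.~V. Harsha, J.~Ravi, and T.~Koch, ``Second-order
asymptotics of two-sample tests,'' arXiv:2601.09196, 2026.

\bibitem{shtarkov} Y.~M. Shtarkov, ``Universal sequential coding of single
messages,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~3, pp.~175--186, 1987.

\bibitem{chernoff} H.~Chernoff, ``A measure of asymptotic efficiency for
tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math.
Statist.}, vol.~23, no.~4, pp.~493--507, 1952.

\bibitem{sgb} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower
bounds to error probability for coding on discrete memoryless channels.
I,'' \emph{Inf. Control}, vol.~10, no.~1, pp.~65--103, 1967.

\bibitem{vanerven} T.~van Erven and P.~Harremo\"es, ``R\'enyi divergence
and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory},
vol.~60, no.~7, pp.~3797--3820, 2014.

\bibitem{salehkalaibar} S.~Salehkalaibar and M.~Wigger, ``Distributed
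hypothesis testing with variable-length coding,'' arXiv:2005.08610, 2020.

\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of
Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}
\end{document}
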